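# Almost everywhere strong duality for multiobjective composed problems and location models with nonconvex facilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wanka, Boţ and Vargyas proved strong duality for the vector minimization of $f(g(x))$ when $f$ is convex and increasing and $g$ is convex and continuous. We allow some inner functions to be nonconvex, and the convex map $f$ need not be monotone in them. These functions must depend on finitely many coordinates and be locally semiconvex or semiconcave. Each enters the dual in a term of its own, through polynomial multipliers on a compact region. For every positive weight vector and almost every translation and affine perturbation of these functions, strong duality holds at all corresponding properly efficient solutions. The convex data are not perturbed, so the original theorem is a special case. The result fails for inner functions of class $C^{1,\alpha}$, $\alpha<1$.

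As an application we treat location problems in $\mathbb R^n$ whose facilities are parallel sets of arbitrary closed sets, with norms of class $C^2$ away from the origin. Strong duality holds for almost all positions, orientations, radii and weights.

**Keywords**: multiobjective duality, nonconvex optimization, polynomial multipliers, location problems, Weber problem, minimax problem

The purpose of this paper is to weaken the convexity and monotonicity assumptions in the strong duality theorem of Wanka, Boţ and Vargyas [16, Theorem 3]. That theorem assigns to each properly efficient solution of a composed convex problem an efficient solution of a conjugate dual with the same value. Its main application is the location model with convex sets as facilities, whose scalar version was studied by Nickel, Puerto and Rodríguez-Chía [10]. Later work covers constraints and other scalarizations [3], and describes solution sets for minimal time functions [8], again under convexity. Linear multipliers cannot handle nonconvex facilities, because they do not distinguish a set from its convex hull.

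Several nonlinear duals are known. Augmented Lagrangians [12] can close the gap, but keep all the data in one nonconvex subproblem. Duals based on abstract convexity [2], [14] separate the data and have no gap under additional conditions, and conjugates of composite functions without cone convexity are studied in [15]. Decomposition with general nonlinear multipliers can be exact [18]. Polynomial multipliers were proposed by Fix and Agarwal [7], and Bauermeister et al. [1] proved a rate at which the gap tends to zero for a class of such duals. For polynomial data, Nie [11] showed that Lasserre's hierarchy is generically exact at a finite level. Drusvyatskiy, Ioffe and Lewis [4] established generic second-order conditions for semialgebraic composite problems.

We prove generic exactness and dual attainment with polynomial multipliers, for data that need not be smooth or semialgebraic. We know of no earlier result of this kind. The quadratic term in our dual comes from [12], and the passage from local second-order conditions to a global certificate follows the pattern of [11]. The use of Minty's parametrization for second derivatives and for genericity goes back to [13] and [5]. Our proof gives no bound on the degrees of the multipliers.

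Sections 1–3 treat the scalarized problem, and Section 4 contains the main theorem. Sections 5 and 6 deal with location problems. Section 7 shows that the perturbation and the regularity assumption are both needed.

# 1 The multiobjective problem with nonconvex inner functions

Let $X$ be a real normed space and $T:X\to\mathbb R^n$ a continuous linear surjection. Put $N=\{1,\dots,k\}$ and $C=\{k+1,\dots,m\}$. The cases $n=0$, $k=0$ and $k=m$ are allowed. We assume that

- for $j\in C$, the function $g_j:X\to\mathbb R$ is convex and continuous;
- for $j\in N$, we have $g_j=G_j\circ T$ with $G_j:\mathbb R^n\to\mathbb R$ continuous;
- $f_1,\dots,f_l:\mathbb R^m\to\mathbb R$ are convex, and nondecreasing in the variables with indices in $C$.

The primal problem is
$$(P)\qquad \operatorname*{v-min}_{x\in X}F(x),\qquad F=f\circ g.$$
Vectors are ordered componentwise, and efficiency means Pareto efficiency.

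**Definition 1.** *As in [16], a point is properly efficient if, for some $\lambda\in\operatorname{int}\mathbb R^l_+$, it solves*
$$(P_\lambda)\qquad v=\inf_{x\in X}\langle\lambda,F(x)\rangle .$$

**Definition 2.** *A function $G:\mathbb R^n\to\mathbb R$ belongs to the class $\mathcal S$ if every point has a neighbourhood on which*
$$G=\sigma\left(u-\tfrac\rho2|\cdot|^2\right),\tag{1}$$
*where $\sigma\in\{1,-1\}$, $\rho\ge0$ and $u:\mathbb R^n\to\mathbb R$ is convex. On this neighbourhood we write $\partial G=\sigma(\partial u-\rho I)$, which is the Clarke subdifferential.*

The sign $\sigma$ may vary with the point. The class contains all convex, concave and $C^{1,1}$ functions. It also contains finite-valued infima of $C^2$ functions with uniformly bounded Hessians.

Only the functions with $j\in N$ will be perturbed. We put
$$G_j^\omega(z)=\mu_j\big(G_j(R_jz+s_j)-e_j\big)+\langle w_j,z\rangle$$
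and use two families of parameters:

**(I)** $\mu_j=1$, $R_j=I$, and $\omega=(s_j,e_j,w_j)_{j\in N}$ is free;

**(II)** $w_j=0$, and $\omega=(\mu_j,R_j,s_j,e_j)_{j\in N}$ is free, with $\mu_j>0$ and $R_j\in SO(n)$.

"Almost every" refers to Lebesgue measure, and to Haar measure for $R_j$. A superscript $\omega$ marks the perturbed objects.

# 2 Duality for the scalarized problem

Fix $\lambda\in\operatorname{int}\mathbb R^l_+$ and a nonempty compact set $S\subset\mathbb R^n$. The dual variable $\Delta$ has two parts.

The first part consists of a number $c\ge0$ and polynomials $\alpha_j,\beta_j$ on $\mathbb R^n$, $j\in N$. They define
$$Q_j(z,y_j)=\alpha_j(z)-\beta_j(z)y_j+cy_j^2,\qquad G_j^\#(Q_j)=\max_{z\in S}Q_j(z,G_j(z)).$$

The second part consists of linear multipliers for each $z\in S$, namely $a^i(z)\in\mathbb R^m$, $q_j(z)\in X^*$ for $j\in C$, and $\pi(z)\in\mathbb R^n$. They are subject to $\sum_{j\in C}q_j(z)=T^*\pi(z)$. No regularity in $z$ is required of them.

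Let $d=\sum_i\lambda_ia^i$. Let $\psi_c$ be the conjugate of $y\mapsto cy^2$, so that $\psi_c(s)=s^2/(4c)$ for $c>0$ and $\psi_0$ is the indicator function of $\{0\}$. With all multipliers evaluated at $z$, put
$$\ell(z)=\langle\pi,z\rangle-\sum_{i=1}^l\lambda_if_i^*(a^i)-\sum_{j\in C}(d_jg_j)^*(q_j)+\sum_{j\in N}\big[\alpha_j-\psi_c(\beta_j-d_j)\big].$$
The dual problem is
$$(D_\lambda)\qquad\sup_\Delta V(\Delta,\lambda),\qquad V(\Delta,\lambda)=\inf_{z\in S}\ell(z)-\sum_{j\in N}G_j^\#(Q_j).$$
For $k=n=0$ this is the scalar dual of [16].

To eliminate the linear multipliers, define for $z\in\mathbb R^n$ and $y\in\mathbb R^k$
$$\varphi(z,y)=\inf_{Tx=z}\big\langle\lambda,f\big(y,(g_j(x))_{j\in C}\big)\big\rangle,\qquad
\Psi(z)=\inf_{y}\Big[\varphi(z,y)+\sum_{j\in N}Q_j(z,y_j)\Big].$$
The function $\varphi$ is convex and never equals $+\infty$. Hence it is either finite everywhere or identically $-\infty$, and it is finite if $(P_\lambda)$ has a solution. With $G=(G_1,\dots,G_k)$ we have $v=\inf_z\varphi(z,G(z))$. A point attaining this infimum will be called a *minimizer*. If $\bar x$ solves $(P_\lambda)$, then $T\bar x$ is a minimizer.

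**Proposition 1.** *We always have $\ell(z)\le\Psi(z)$. If $\Psi(z)$ is finite, the linear multipliers at $z$ can be chosen so that equality holds.*

*Proof.* The inequality follows by adding the Young–Fenchel inequalities for $f_i$, $d_jg_j$ and $cy_j^2$, at a point $x$ with $Tx=z$.

For the equality we perturb as in [16]. Consider
$$(\zeta,(\zeta_j),(\zeta^i))\mapsto\inf_{Tx=z+\zeta,\ y}\Big\{\sum_i\lambda_if_i\Big(\big(y,(g_j(x+\zeta_j))_{j\in C}\big)+\zeta^i\Big)+\sum_{j\in N}Q_j(z,y_j)\Big\}.$$
This function is convex, equals $\Psi(z)$ at $0$, and is bounded above near $0$. It therefore has a continuous subgradient at $0$, which we write as $(\pi,(q_j),(\lambda_ia^i))$. Thus, for all $x,x_j\in X$, $\tau^i\in\mathbb R^m$ and $y\in\mathbb R^k$,
$$\sum_i\lambda_if_i(\tau^i)+\sum_{j\in N}Q_j(z,y_j)\ge\Psi(z)+\langle\pi,Tx-z\rangle+\sum_{j\in C}\langle q_j,x_j-x\rangle+\sum_i\lambda_i\big\langle a^i,\tau^i-(y,(g_j(x_j))_{j\in C})\big\rangle .$$
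Varying $x$ gives $\sum_{j\in C}q_j=T^*\pi$. Optimizing over the remaining variables gives $\ell(z)\ge\Psi(z)$. □

Taking $y=G(z)$ in the definition of $\Psi$, we obtain weak duality:
$$V(\Delta,\lambda)\le\langle\lambda,F(x)\rangle\qquad\text{whenever }Tx\in S.\tag{2}$$

**Definition 3.** *Let $v$ be finite. A family $(Q_j)_{j\in N}$ is a certificate with margin $D$ on a set $U$ if*
$$Q_j(z,G_j(z))\le-D(z)\quad(j\in N),\qquad\varphi(z,y)+\sum_{j\in N}Q_j(z,y_j)\ge v+D(z)\tag{3}$$
*for all $z\in U$ and $y\in\mathbb R^k$. If $D=0$, we simply call it a certificate on $U$. A local certificate at $\bar z$ is one with margin $\varepsilon|z-\bar z|^2$, $\varepsilon>0$, on a neighbourhood of $\bar z$.*

By Proposition 1, a certificate on $S$ yields a $\Delta$ with $V(\Delta,\lambda)\ge v$. Conversely, such a $\Delta$ yields a certificate on $S$ once $G_j^\#(Q_j)$ is subtracted from $\alpha_j$. If $v=\inf\varphi$, then $Q_j=0$ is a certificate.

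**Proposition 2.** *Let $\varphi$ be finite and let the set $Z$ of minimizers in $S$ be nonempty. Suppose that each point of $Z$ has a local certificate for every sufficiently large $c$. Then there is a certificate on $S$.*

*Proof.* Putting $y=G(z)$ in (3) shows that the points of $Z$ are isolated. Since $Z$ is compact, it is finite. Fix one $c>0$ that works for all its points, and let $D(z)=\operatorname{dist}(z,Z)^2$.

For $z^\circ\in S\setminus Z$ put $y^\circ=G(z^\circ)$. Choose $(\pi,b)\in\partial\varphi(z^\circ,y^\circ)$, and define $\varepsilon>0$ by $(2k+2)\varepsilon=\varphi(z^\circ,y^\circ)-v$. Then
$$Q_j=-b_j(y_j-y_j^\circ)+c(y_j-y_j^\circ)^2-2\varepsilon$$
satisfies (3) with the constant margin $\varepsilon$ near $z^\circ$.

Thus finitely many open sets cover $S$, each carrying a certificate with margin $\varepsilon_0D$ for a common $\varepsilon_0>0$. For fixed $c$, the inequalities (3) are preserved by pointwise convex combinations of $(\alpha,\beta)$. A smooth partition of unity therefore gives $C^\infty$ functions $\alpha_j,\beta_j$ satisfying (3) on $S$ with margin $\varepsilon_0D$.

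Approximate these functions by polynomials in the $C^2$ norm on a ball containing $S$. Then restore their values and gradients on $Z$ by Hermite interpolation, a correction that tends to zero with the approximation error. By Taylor's formula, for any $\varepsilon'\in(0,1)$ we obtain polynomials that differ from $\alpha_j,\beta_j$ by at most $\varepsilon'D$ on $S$.

Since $c>0$ and $\varphi$ has an affine minorant, the infimum defining $\Psi(z)$ is attained in a bounded set independent of $z\in S$ and of $\varepsilon'$. Hence $\Psi(z)$ and $Q_j(z,G_j(z))$ change by at most a constant times $\varepsilon'D(z)$. For small $\varepsilon'$ the polynomials form a certificate. □

# 3 Nondegenerate minimizers and scalar strong duality

Throughout this section $\varphi$ is finite and $G_1,\dots,G_k\in\mathcal S$.

**Definition 4.** *Let a function $E$ be Lipschitz near $z$, let $p$ be a vector, and put $r(h)=E(z+h)-E(z)-\langle p,h\rangle$. Let $\sigma$ be a sign, $L$ a subspace and $H$ a symmetric matrix. We call $E$ regular at $(z,p)$ with data $(\sigma,L,H)$ if the following hold.*

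*(R1) There is a continuous map $\kappa$ on $L$ with $\kappa(h)=h+o(|h|)$ and $r(\kappa(h))=\frac12\langle Hh,h\rangle+o(|h|^2)$.*

*(R2) The quantity $\liminf_{\tau\downarrow0,\,h'\to h}\sigma r(\tau h')/\tau^2$ is at least $\frac\sigma2\langle Hh,h\rangle$ for $h\in L$, and is $+\infty$ for $h\notin L$.*

*(R3) The limit $r'(h)=\lim_{\tau\downarrow0}r(\tau h)/\tau$ exists for all $h$, and $r'(h+h_0)=r'(h)$ for $h_0\in L$.*

If $L$ is the whole space, then
$$r(h)=\tfrac12\langle Hh,h\rangle+o(|h|^2).\tag{4}$$
Indeed, Brouwer's theorem, applied to $h'\mapsto h+h'-\kappa(h')$ on the ball $|h'|\le2|h|$, shows that each small $h$ equals $\kappa(h')$ with $h'=h+o(|h|)$.

Let $E$ have the form (1). Its *Minty chart* is the locally Lipschitz map
$$z(\xi)=\operatorname{prox}_u(\xi),\qquad p(\xi)=\sigma\big(\xi-(1+\rho)z(\xi)\big),\qquad y(\xi)=E(z(\xi)).$$
The pair $(z(\xi),p(\xi))$ runs through the graph of $\partial E$. The next statement is essentially contained in [13]. We prove the form we need.

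**Proposition 3.** *If $z(\cdot)$ is differentiable at $\xi$, then $E$ is regular at $(z(\xi),p(\xi))$ with some data $(\sigma,L,H)$. The chart is differentiable at $\xi$, and its derivative is a bijection onto*
$$\{(h,\ Hh+\nu,\ \langle p,h\rangle):h\in L,\ \nu\in L^\perp\}.$$

*Proof.* It suffices to treat $E=u$. The general case follows on replacing $H$ by $\sigma(H-\rho I)$.

The Moreau envelope of $u$ has gradient $\xi-z(\xi)$. Hence $A=Dz(\xi)$ is symmetric and $0\preceq A\preceq I$. Expand the envelope to second order at $\xi$, and use its definition as a minimum at the point $\xi+\eta$. This gives
$$r(h)\ge\langle h,\eta\rangle-\tfrac12\langle A\eta,\eta\rangle-\tfrac12|h|^2+o(|\eta|^2)$$
for all $h$, with equality for $h=z(\xi+\eta)-z(\xi)$.

Put $L=\operatorname{range}A$ and $H=A^\dagger-I$, where $A^\dagger$ is the pseudoinverse. The equality case gives (R1) with $\kappa(h)=z(\xi+A^\dagger h)-z(\xi)$. Scaling $h$ and $\eta$ by $\tau$ and maximizing over $\eta$ gives (R2). By (R1), the sublinear function $r'$ vanishes on $L$, which gives (R3). Finally, the derivative of the chart sends $\eta$ to $(A\eta,(I-A)\eta,\langle p,A\eta\rangle)$, and this map is a bijection onto the stated space. □

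A chart $(z,p,y)$ of $G_j$ gives the following chart of $G_j^\omega$:
$$\tilde z=R_j^T(z-s_j),\qquad\tilde p=\mu_jR_j^Tp+w_j,\qquad\tilde y=\mu_j(y-e_j)+\langle w_j,\tilde z\rangle .$$
The conclusions of Proposition 3 carry over to it, with data $(\sigma,R_j^TL,\mu_jR_j^THR_j)$.

A *critical point* consists of $\bar z$ and $\bar y=G(\bar z)$, together with $(\pi,b)\in\partial\varphi(\bar z,\bar y)$ and $p_j\in\partial G_j(\bar z)$ such that
$$\pi+\sum_{j\in N}b_jp_j=0.$$
Every minimizer gives a critical point. To see this, replace the convex functions in (1) by their Moreau envelopes, add $|z-\bar z|^2$ to the objective, and minimize over a small ball around $\bar z$. Then apply the chain rule for a convex function of a $C^1$ map and pass to the limit.

For a critical point put $Ph=(h,\langle p_1,h\rangle,\dots,\langle p_k,h\rangle)$, so that $P^T(\pi,b)=0$.

**Definition 5.** *A critical point is nondegenerate if $\varphi$ is regular at $((\bar z,\bar y),(\pi,b))$ with data $(1,M,B)$, each $G_j$ is regular at $(\bar z,p_j)$ with data $(\sigma_j,L_j,H_j)$, and the following hold.*

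*(N1) The map $\Lambda(h,h_1,\dots,h_k,\theta)=(h-h_1,\dots,h-h_k,Ph-\theta)$ sends $\mathbb R^n\times\prod_jL_j\times M$ onto $(\mathbb R^n)^k\times\mathbb R^{n+k}$.*

*(N2) The quadratic form $\mathcal Q(h)=\langle BPh,Ph\rangle+\sum_jb_j\langle H_jh,h\rangle$ is nondegenerate on $K=\{h\in\bigcap_jL_j:Ph\in M\}$.*

*(N3) $L_j=\mathbb R^n$ whenever $b_j=0$.*

**Proposition 4.** *Consider the critical points of the perturbed problem with $b\ne0$ in family (I), or with some $b_jp_j\ne0$ in family (II). For almost every $\omega$, all of them are nondegenerate and satisfy $\bar y_j+b_j\ne0$ for all $j\in N$.*

*Proof.* Countably many representations (1) cover $\mathbb R^n$, so we may fix one for each $G_j$. Let $J(\xi)$, $\xi=(\xi_0,\dots,\xi_k)$, collect the chart $((z_0,y_0),(\pi,b))$ of $\partial\varphi$ and the charts of the $G_j$. Critical points correspond to zeros of
$$\Gamma(\omega,J(\xi))=\Big((z_0-\tilde z_j)_j,\ (\tilde y_j-y_{0j})_j,\ \pi+\sum_jb_j\tilde p_j\Big).$$
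The map $\Gamma$ is smooth. Both $\xi$ and the value of $\Gamma$ have $nk+k+n$ coordinates.

At the zeros under consideration, $\partial_\omega\Gamma$ is onto. Indeed, the variables $s_j,e_j$ control the first two blocks and do not occur in the third. The third block is controlled by $w_j$ if $b_j\neq0$, and by $(\mu_j,R_j)$ if $b_j\tilde p_j\ne0$.

By the implicit function theorem, these zeros are covered by countably many neighbourhoods in which, in suitable coordinates $\omega=(\omega',\omega'')$, the matrix $\partial_{\omega'}\Gamma$ is invertible and $\Gamma=0$ means $\omega'=\chi(\omega'',J)$ with $\chi$ smooth. The map
$$\Theta(\xi,\omega'')=\big(\chi(\omega'',J(\xi)),\omega''\big)$$
is locally Lipschitz between spaces of equal dimension. By the area formula [6], it maps null sets to null sets, and its critical values form a null set.

The points $\xi$ at which $J$ is not differentiable form a null set. So do those at which a coordinate of $\xi_0=(z_0+\pi,y_0+b)$ vanishes. Hence, for almost every $\omega$, each zero under consideration avoids these two sets, and $D\Theta$ is invertible there. Differentiating the identity $\Gamma(\Theta(\xi,\omega''),J(\xi))=0$ shows that $\xi\mapsto\Gamma(\omega,J(\xi))$ has an invertible derivative at such a zero.

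By Proposition 3, all the functions are regular there. We now write $p_j,L_j,H_j$ for the data of $G_j^\omega$. Invertibility means that the linear map
$$\Big((h-h_j)_j,\ (\langle p_j,h_j\rangle-\theta'_j)_j,\ P^T(B\theta+\nu_0)+\sum_jb_j(H_jh_j+\nu_j)\Big)\tag{5}$$
of the variables $\theta=(h,\theta')\in M$, $\nu_0\in M^\perp$, $h_j\in L_j$, $\nu_j\in L_j^\perp$ is bijective.

Surjectivity onto the first two blocks gives (N1), because in $\Lambda$ the vector $h$ may in addition differ arbitrarily from the first component of $\theta$. Injectivity, tested on $\nu_j$ alone, gives (N3).

For (N2), let $h$ lie in the kernel of $\mathcal Q|_K$. Then
$$\Big(P^TBP+\sum_jb_jH_j\Big)h\in K^\perp=P^TM^\perp+\sum_jL_j^\perp .$$
By (N3) we can choose $\nu_0,\dots,\nu_k$ so that (5) vanishes with $h_j=h$ and $\theta=Ph$. Hence $h=0$. □

**Proposition 5.** *Let the minimizer $\bar z$ give a nondegenerate critical point. Write $h=z-\bar z$ and $\delta_j=y_j-\bar y_j-\langle p_j,h\rangle$. For all sufficiently large $c$, and with $\varepsilon=1/((2k+1)c)$, the polynomials*
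$$Q_j=-b_j\delta_j+c\delta_j^2+\tfrac{b_j}2\langle H_jh,h\rangle+c\operatorname{dist}(h,L_j)^2-2\varepsilon|h|^2\tag{6}$$
*form a local certificate at $\bar z$.*

*Proof.* Let $r_0,\kappa_0$ belong to $\varphi$, let $r_j,\kappa_j$ belong to $G_j$, and put $r=(r_1,\dots,r_k)$. By convexity $r_0\ge0$. Since $P^T(\pi,b)=0$,
$$\varphi(z,y)-v=r_0\big(Ph+(0,\delta)\big)+\langle b,\delta\rangle .\tag{7}$$
For $y=G(z)$ we have $\delta=r(h)$, and (7) is then nonnegative.

*Step 1: test points.* Let $\bar h$ be such that $\bar\theta=P\bar h+(0,r'(\bar h))\in M$. We construct points $h_\tau=\tau\bar h+o(\tau)$ with
$$r_0\big(Ph_\tau+(0,r(h_\tau))\big)=\tfrac{\tau^2}2\langle B\bar\theta,\bar\theta\rangle+o(\tau^2),\qquad r_j(h_\tau)=\tfrac{\tau^2}2\langle H_j\bar h,\bar h\rangle+o(\tau^2)\ \text{ if }\bar h\in L_j.\tag{8}$$

For $(h,h_1,\dots,h_k,\theta)$ in the domain of $\Lambda$, put $\eta_j=\kappa_j(\tau(\bar h+h_j))$ if $\bar h\in L_j$, and $\eta_j=\tau(\bar h+h_j)$ otherwise. Consider the equations
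$$\bar h+h-\frac{\eta_j}\tau=0\quad(j\in N),\qquad P(\bar h+h)+\Big(0,\Big(\frac{r_j(\eta_j)}\tau\Big)_j\Big)-\frac{\kappa_0(\tau(\bar\theta+\theta))}\tau=0 .$$
Their left-hand sides form a continuous map $\Lambda_\tau$. By (R1), (R3) and Lipschitz continuity, $\Lambda_\tau\to\Lambda$ uniformly on bounded sets as $\tau\downarrow0$.

Let $\Lambda^+$ be a linear right inverse of $\Lambda$. For small $\tau$, the map $\zeta\mapsto\zeta-\Lambda_\tau(\Lambda^+\zeta)$ sends the unit ball into a ball around $0$ of radius $o(1)$. By Brouwer's theorem, $\Lambda_\tau$ has a zero of size $o(1)$. At this zero put $h_\tau=\tau(\bar h+h)$. Then $h_\tau=\eta_j$ for all $j$, and (8) follows from (R1).

*Step 2: consequences of minimality.* We claim that
$$\text{for each }j\in N,\quad L_j=\mathbb R^n\ \text{ or }\ \sigma_jb_j>0.\tag{9}$$
If this fails for some $j$, then $\sigma_jb_j<0$ by (N3), and there is a vector $\nu\notin L_j$. Let $\zeta\in\mathbb R^{n+k}$ have the entry $r_j'(\nu)$ in position $n+j$ and zeros elsewhere. By (N1) there is an $\bar h$ with
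$$\bar h-\nu\in L_j,\qquad\bar h\in L_i\ \ (i\ne j),\qquad P\bar h+\zeta\in M.$$
By (R3), $\zeta=(0,r'(\bar h))$, so Step 1 applies. At $h=h_\tau$ and $\delta=r(h_\tau)$, the expression (7) equals $O(\tau^2)+b_jr_j(h_\tau)$. By (R2), $b_jr_j(h_\tau)/\tau^2\to-\infty$. This contradicts minimality and proves (9).

For $\bar h\in K$ we have $r'(\bar h)=0$, and (7), (8) give $\mathcal Q(\bar h)\ge0$. By (N2), $\mathcal Q$ is positive definite on $K$.

*Step 3: the second inequality in (3).* By (6) and (7),
$$\varphi(z,y)-v+\sum_jQ_j=W_c(h,\delta)-2k\varepsilon|h|^2,$$
where
$$W_c(h,\delta)=r_0\big(Ph+(0,\delta)\big)+\tfrac12\sum_jb_j\langle H_jh,h\rangle+c|\delta|^2+c\sum_j\operatorname{dist}(h,L_j)^2 .$$
It suffices to show that, for large $c$, we have $W_c(h,\delta)\ge|h|^2/c$ for all $|h|\le1/c$ and all $\delta$.

Suppose this fails along a sequence $c\to\infty$. The offending vectors $h$ are nonzero, and we may assume that $h/|h|\to\bar h$. Since $r_0\ge0$, we get $\delta/|h|\to0$ and $\bar h\in\bigcap_jL_j$. Condition (R2) for $\varphi$ then gives $P\bar h\in M$ and $\mathcal Q(\bar h)\le0$, contrary to Step 2.

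*Step 4: the first inequality in (3).* Fix $c$. It suffices to show that
$$\limsup_{h\to0}\ |h|^{-2}\Big[-b_jr_j(h)+c\,r_j(h)^2+\tfrac{b_j}2\langle H_jh,h\rangle+c\operatorname{dist}(h,L_j)^2\Big]\le0 .$$
If $L_j=\mathbb R^n$, this follows from (4). Otherwise $\sigma_jb_j>0$ by (9), and the first two terms equal $-b_jr_j(h)(1+o(1))$. Along a sequence with $h/|h|\to\bar h$, condition (R2) makes the upper limit $-\infty$ if $\bar h\notin L_j$, and at most $0$ if $\bar h\in L_j$. □

**Theorem 1.** *Let $G_1,\dots,G_k\in\mathcal S$, and fix $\lambda$ with $\varphi$ finite. For almost every $\omega$ in family (I), each compact set $S$ containing a minimizer of the perturbed problem carries a certificate. In particular, if $(P_\lambda^\omega)$ has a solution $\bar x$ and $T\bar x\in S$, then*
$$\min(P_\lambda^\omega)=\max(D_\lambda^\omega).$$

*Proof.* If $v^\omega=\inf\varphi$, take $Q_j=0$. Otherwise each minimizer gives a critical point with $b\ne0$, since $b=0$ would imply $\pi=0$ and $0\in\partial\varphi(\bar z,\bar y)$. Propositions 4, 5 and 2 then give a certificate. The last assertion follows from Proposition 1 and (2). □

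# 4 The multiobjective dual problem

Following the construction in [16], we define
$$(D)\qquad\operatorname*{v-max}_{(\Delta,\lambda,t)\in Y}h(\Delta,\lambda,t),\qquad h_i(\Delta,\lambda,t)=\frac{V(\Delta,\lambda)}{l\lambda_i}+t_i,\quad i=1,\dots,l.$$
Here $Y$ consists of the triples with $\lambda\in\operatorname{int}\mathbb R^l_+$, $V(\Delta,\lambda)$ finite and $\langle\lambda,t\rangle=0$.

Call $S$ *dominating* if for every $x\in X$ there is an $x'$ with $Tx'\in S$ and $F(x')\le F(x)$.

**Theorem 2.** *If $Tx\in S$, no element of $Y$ satisfies both $h\ge F(x)$ and $h\ne F(x)$. If $S$ is dominating, this holds for every $x\in X$.*

*Proof.* We have $\langle\lambda,h\rangle=V$ and $\lambda\in\operatorname{int}\mathbb R^l_+$, so both assertions follow from (2). □

Our main result is the following strong duality theorem.

**Theorem 3.** *Let $G_1,\dots,G_k\in\mathcal S$, and let $\omega$ range over family (I).*

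*(1) For every $\lambda\in\operatorname{int}\mathbb R^l_+$ and almost every $\omega$ the following holds. If $\bar x$ solves $(P_\lambda^\omega)$ and $S$ is any compact set containing $T\bar x$, then $(D^\omega)$ has an efficient solution $(\bar\Delta,\lambda,\bar t)$ with*
$$h^\omega(\bar\Delta,\lambda,\bar t)=F^\omega(\bar x).$$

*(2) For almost every $\omega$, this conclusion holds for almost every $\lambda$.*

*Proof.* (1) Take $\bar\Delta$ from Theorem 1 and put $\bar t_i=F_i^\omega(\bar x)-v^\omega/(l\lambda_i)$. Then $\langle\lambda,\bar t\rangle=0$ and $h^\omega=F^\omega(\bar x)$. This dual point is efficient by Theorem 2.

(2) Certificates restrict to subsets, so it suffices to consider the closed balls $S$ with centre $0$ and integer radius. As infima of continuous functions, $\varphi$, $v^\omega$ and $\inf_S\Psi$ are upper semicontinuous in their arguments, in $(\omega,\lambda)$ and in the coefficients of the $Q_j$.

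Hence the set of $(\omega,\lambda)$ for which $v^\omega$ is finite and $S$ contains a minimizer is a projection of a Borel set. The set for which $S$ carries a certificate is a countable union of such projections. Both sets are analytic, and therefore Lebesgue measurable. By Theorem 1, the first set minus the second has a null section for every $\lambda$. Fubini's theorem finishes the proof. □

*Remark 1.* For $k=n=0$ there is nothing to perturb, so part (1) has no exceptions. The problem $(D)$ is then the dual of [16] up to a change of the variable $t$, and we recover [16, Theorem 3]. At the other extreme, for $X=\mathbb R^n$ and $k=m$, no monotonicity of $f$ and no convexity of $g$ is assumed.

In a nonconvex problem, linear weights may miss large parts of the efficient frontier. These parts can be reached by transforming the objectives, an idea used by Li [9]. Replacing $f_i$ by $e^{\nu f_i}$, $\nu\in\mathbb N$, preserves our assumptions and the efficient set.

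**Corollary 1.** *Let $X=\mathbb R^n$, $T=I$ and $G_1,\dots,G_k\in\mathcal S$. For almost every $\omega$ in family (I) the following holds. If $S$ is compact and dominating, then every efficient value of $(P^\omega)$ is a limit of efficient values $F^\omega(x_\nu)$, where strong duality holds at $x_\nu$ for the problem with outer functions $e^{\nu f_i}$.*

*Proof.* Apply Theorem 3(1) for all $\nu$ and all rational $\lambda$. Given an efficient value $\bar F$, choose such a $\lambda$ with $1\le\lambda_ie^{\nu\bar F_i}\le2$ for all $i$. Since $S$ is compact and dominating, $\sum_i\lambda_ie^{\nu F^\omega_i}$ attains its minimum over $X$ at some $x_\nu\in S$. This point is efficient and satisfies
$$F_i^\omega(x_\nu)\le\bar F_i+\nu^{-1}\log(2l),\qquad i=1,\dots,l.$$
Every cluster point of the bounded sequence $F^\omega(x_\nu)$ is an attained value that is at most $\bar F$, and so equals $\bar F$. □

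# 5 The multiobjective location model with nonconvex facilities

Let $X=\mathbb R^n$ with $n\ge1$, and let $T=I$. Let $\Phi_1,\dots,\Phi_l$ be monotonic norms on $\mathbb R^m$. For nonempty sets $A_j$ and norms $\gamma_j$ put $d_j(z,A_j)=\inf_{a\in A_j}\gamma_j(z-a)$.

For $j\in C$, the set $A_j$ is convex and $\gamma_j$ is arbitrary. For $j\in N$, the set $A_j$ is any closed set and $\gamma_j$ is of class $C^2$ away from the origin.

A *placement* is a parameter $\omega$ of family (II) with all $e_j>0$. For $j\in N$ it determines the facility
$$A_j^\omega=\{z:d_j(R_jz+s_j,A_j)\le e_j\}$$
and the norm $\mu_j\gamma_j(R_j\,\cdot)$. The distance to this facility in this norm is
$$d_j^\omega(z)=\mu_j\big(d_j(R_jz+s_j,A_j)-e_j\big)^+.$$
In the Euclidean case, a placement moves $A_j$ rigidly, thickens it by a radius $e_j$, which may be arbitrarily small, and gives it the weight $\mu_j$. For $j\in C$ we keep $d_j^\omega=d_j(\cdot,A_j)$. The location problem is
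$$(P_\Phi^\omega)\qquad\operatorname*{v-min}_{z\in\mathbb R^n}\big(\Phi_1(d^\omega(z)),\dots,\Phi_l(d^\omega(z))\big).$$

As in [16], we take $f_i(y)=\Phi_i(y^+)$, which is convex and nondecreasing. Let $(D_\Phi^\omega)$ be the problem $(D)$ formed with these $f_i$ and the distances $d_j^\omega$. If all facilities are bounded, every sufficiently large ball $S$ around the origin is dominating, because remote sites are dominated by the origin.

**Theorem 4.** *For every $\lambda\in\operatorname{int}\mathbb R^l_+$ and almost every placement $\omega$ the following holds. If $\bar z$ minimizes $\sum_i\lambda_i\Phi_i(d^\omega(z))$ and $S$ is a compact set containing $\bar z$, then $(D_\Phi^\omega)$ has an efficient solution with value $(\Phi_i(d^\omega(\bar z)))_{i=1}^l$.*

*For almost every placement, this holds for almost every $\lambda$, and the conclusion of Corollary 1 holds as well.*

*Proof.* We use only that $f_i$ is convex and nondecreasing with $f_i(y)=f_i(y^+)$. These properties pass to $e^{\nu f_i}$, and to $\varphi$ as a function of $y$. It suffices to construct certificates as in Theorem 1, since the remaining assertions then follow as in Section 4.

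By taking a countable union, we may fix $\eta>0$ and assume that all $e_j>\eta$. Choose a smooth nondecreasing function $\chi$ on $[0,\infty)$ that is constant near $0$ and equal to the identity on $[\eta,\infty)$. For $j\in N$ put
$$G_j(z)=\chi(d_j(z,A_j))=\min_{a\in A_j}\chi(\gamma_j(z-a)).$$
The function $\chi\circ\gamma_j$ is $C^2$ with bounded Hessian, so $G_j\in\mathcal S$. Also $(G_j^\omega)^+=d_j^\omega$. Hence $G^\omega$ and $(d_j^\omega)_{j\in N}$ define the same objective.

We may assume that $v^\omega>\inf\varphi$. Let $\bar z$ be a minimizer and $\bar y=G^\omega(\bar z)$. A point of $A_j$ nearest to $R_j\bar z+s_j$ gives a $C^2$ majorant of $G_j^\omega$ that touches it at $\bar z$. The gradient $p_j$ of this majorant at $\bar z$ belongs to $\partial G_j^\omega(\bar z)$, and $p_j\ne0$ if $\bar y_j\ge0$.

By monotonicity, $\bar z$ is still a minimizer when all $G_j^\omega$ are replaced by these majorants. The chain rule therefore gives a critical point with these vectors $p_j$. Here $b\ge0$, $b\ne0$, and $b_j=0$ whenever $\bar y_j<0$. Thus some $b_jp_j\ne0$. For almost every $\omega$, Propositions 4 and 5 give the local certificate (6) for $G^\omega$, and $\bar y_j+b_j\ne0$ for all $j\in N$.

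We turn it into a local certificate for the true distances.

- If $\bar y_j>0$, then $d_j^\omega=G_j^\omega$ near $\bar z$, and we keep $Q_j$.
- If $\bar y_j=0$, then $b_j>0$, so $Q_j$ decreases in $y_j$ near $(\bar z,0)$. Since $d_j^\omega\ge G_j^\omega$ and both vanish at $\bar z$, we may again keep $Q_j$.
- If $\bar y_j<0$, then $b_j=0$, $L_j=\mathbb R^n$, and $d_j^\omega=0$ near $\bar z$. We replace $Q_j$ by
$$Q_j\big(z,\ y_j+\bar y_j+\langle p_j,h\rangle\big)=cy_j^2-2\varepsilon|h|^2 .$$
The first inequality in (3) is clear. The second is preserved because $\bar y_j+\langle p_j,h\rangle<0$ for small $h$ and $\varphi$ is nondecreasing in $y$.

Proposition 2 now gives a certificate on $S$. □

*Remark 2.* The nonlinear multipliers are needed on open sets of placements. On the real line take $A_1=\{-2,2\}$ and $A_2=\{0\}$, and minimize the sum of the distances. For placements near the identity with small radii, the optimal value is close to $2$. The dual of [16] sees only the convex hulls of the facilities, which intersect, so its value is $0$.

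# 6 The Weber and minimax problems

Let $k=m$, so that all facilities are placed as in Section 5. By [16, Proposition 4], $f_i^*$ is the indicator function of
$$\mathcal B_i=\{a\in\mathbb R^m_+:\Phi_i^0(a)\le1\},$$
where $\Phi_i^0$ is the dual norm. Maximizing over the linear multipliers gives, for $c>0$,
$$V=\min_{z\in S}\Big\{\sum_{j=1}^m\alpha_j(z)-\frac1{4c}\operatorname{dist}\Big(\beta(z),\sum_{i=1}^l\lambda_i\mathcal B_i\Big)^2\Big\}-\sum_{j=1}^m\max_{z\in S}\big\{\alpha_j(z)-\beta_j(z)d_j^\omega(z)+c\,d_j^\omega(z)^2\big\},$$
with the Euclidean distance in the first term.

For fixed $\lambda$ and fixed degrees, $V$ is a concave function of finitely many coefficients. Each facility occurs in exactly one term.

For Weber objectives $\sum_jw_j^id_j^\omega$ with positive weights, $\mathcal B_i=\prod_j[0,w_j^i]$. For minimax objectives $\max_jw_j^id_j^\omega$, we have $\mathcal B_i=\{a\ge0:\sum_ja_j/w_j^i\le1\}$. Theorem 4 covers both types and any mixture of them, including the biobjective Weber-minimax problem.

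# 7 Sharpness of the assumptions

Let $X=\mathbb R$, $T=I$, $k=m=2$ and $f_i(y)=y_1+y_2$ for all $i$. We consider compact sets $S$ that contain a minimizer $\bar z$ in their interior.

**Theorem 5.**

*(1) For $G_1(z)=-|z|$ and $G_2(z)=2|z|$, which belong to $\mathcal S$, strong duality fails at the unperturbed solution $\bar z=0$.*

*(2) Let $G_1=G_2=E$, where*
$$E(z)=z^2+\sum_{i\ge0}4^{-i}\cos(2^iz).$$
*Then $E$ is of class $C^{1,\alpha}$ for every $\alpha<1$. For almost every $\omega$ in family (I), minimizers exist, and strong duality fails at each of them, whatever the degrees of the multipliers.*

*Proof.* Suppose that strong duality holds at $\bar z$. Then there is a certificate on $S$, and both inequalities in (3) are equalities at $(\bar z,\bar y)$. Minimality in $y$ gives $\partial Q_j/\partial y_j=-\sum_i\lambda_i<0$ at this point. By the implicit function theorem, the first inequality in (3) says that $G_j$ has a smooth local minorant touching it at $\bar z$. This is impossible for $-|z|$ at $0$, which proves (1).

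In (2), the derivative $E'$ has local modulus of continuity $O(h\log(1/h))$, and the perturbed objective is coercive. For $\rho\in\mathbb N$ put
$$Z_\rho=\big\{z:E(y)\ge E(z)+E'(z)(y-z)-\tfrac\rho2(y-z)^2\ \text{ for all }y\big\}.$$
Since $E$ is bounded below, every point with a smooth touching local minorant lies in some $Z_\rho$.

The closed set $Z_\rho$ is null. Indeed, for $h=2\pi2^{-\nu}$,
$$\frac{E(z+h)+E(z-h)-2E(z)}{h^2}=-\sum_{i<\nu}\cos(2^iz)+O(1).$$
On $Z_\rho$ the left-hand side is at least $-\rho$. By the law of the iterated logarithm for lacunary series [17], however, $\limsup_\nu\sum_{i<\nu}\cos(2^iz)=+\infty$ almost everywhere.

Let $J$ be the proximal map of the convex envelope of $E+\frac\rho2|\cdot|^2$. For $z\in Z_\rho$, the number $E'(z)+\rho z$ is a subgradient of this envelope at $z$. Hence $z=J(\xi)$ and $E'(z)=\xi-(1+\rho)J(\xi)$ for some $\xi$. By the area formula, $J'=0$ almost everywhere on $J^{-1}(Z_\rho)$. The Lipschitz map
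$$(\xi_1,\xi_2)\mapsto\big(J(\xi_2)-J(\xi_1),\ \xi_1+\xi_2-(1+\rho)(J(\xi_1)+J(\xi_2))\big)$$
therefore has zero Jacobian almost everywhere on $J^{-1}(Z_\rho)^2$, and the image of this set is null.

If strong duality holds at $\bar z$ for the parameter $\omega$, then $\bar z+s_1$ and $\bar z+s_2$ lie in a common $Z_\rho$. Moreover, $E'(\bar z+s_1)+E'(\bar z+s_2)=-w_1-w_2$. So $(s_2-s_1,-w_1-w_2)$ lies in one of the countably many null images just described. This proves (2). □

Thus "almost every" cannot be replaced by "every" in Theorem 3. Among the Hölder classes $C^{1,\alpha}$, $0<\alpha\le1$, the theorem holds exactly for $\alpha=1$.

# References

[1] Bauermeister, H., Laude, E., Möllenhoff, T., Moeller, M., Cremers, D. (2021), "Lifting the convex conjugate in Lagrangian relaxations: a tractable approach for continuous Markov random fields," arXiv:2107.06028.

[2] Bednarczuk, E.M., Syga, M. (2021), "On duality for nonconvex minimization problems within the framework of abstract convexity," arXiv:2110.00611.

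[3] Boţ, R.I., Grad, S.-M., Wanka, G. (2009), *Duality in Vector Optimization*, Springer, Berlin.

[4] Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S. (2015), "Generic minimizing behavior in semi-algebraic optimization," arXiv:1504.07694.

[5] Drusvyatskiy, D., Lewis, A.S. (2010), "Generic nondegeneracy in convex optimization," arXiv:1005.1082.

[6] Evans, L.C., Gariepy, R.F. (1992), *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton.

[7] Fix, A., Agarwal, S. (2014), "Duality and the continuous graphical model," *Computer Vision – ECCV 2014*, Springer.

[8] Hieu, D.H., Cuong, N.D. (2026), "Optimality conditions and solution set characterisations of convex minimal time optimisation problems," arXiv:2610.38553.

[9] Li, D. (1996), "Convexification of a noninferior frontier," *Journal of Optimization Theory and Applications*, 88, 177-196.

[10] Nickel, S., Puerto, J., Rodríguez-Chía, A.M. (2003), "An approach to location models involving sets as existing facilities," *Mathematics of Operations Research*, 28(4), 693-715.

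[11] Nie, J. (2012), "Optimality conditions and finite convergence of Lasserre's hierarchy," arXiv:1206.0319.

[12] Rockafellar, R.T. (1974), "Augmented Lagrange multiplier functions and duality in nonconvex programming," *SIAM Journal on Control*, 12, 268-285.

[13] Rockafellar, R.T. (1985), "Maximal monotone relations and the second derivatives of nonsmooth functions," *Annales de l'Institut Henri Poincaré, Analyse Non Linéaire*, 2, 167-184.

[14] Tran, T.H., Bednarczuk, E. (2022), "Duality for composite optimization problem within the framework of abstract convexity," arXiv:2209.02177.

[15] Vielma, J.P. (2026), "Convex analysis for composite functions without K-convexity," arXiv:2601.10843.

[16] Wanka, G., Boţ, R.I., Vargyas, E. (2003), "Duality for the multiobjective location model involving sets as existing facilities," *Optimization and Optimal Control*, World Scientific.

[17] Weiss, M. (1959), "The law of the iterated logarithm for lacunary trigonometric series," *Transactions of the American Mathematical Society*, 91, 444-469.

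[18] Zhang, P., Jiang, R. (2026), "Generalized dual decomposition," arXiv:2605.14273.
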